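# A sparse direct method for weighted least squares in a precision independent of the weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** We propose a direct method for sparse weighted linear least-squares problems whose weights may differ by any number of orders of magnitude. The $m\times n$ matrix $B$ may have any rank, and may have dense rows and columns. Given a tree decomposition of width $\tau$ of the augmented system, the method performs $O((m+n)\tau^2)$ floating-point operations. Let $\chi$ be the Stewart–Todd condition number of $B$, scaled so that $\|B\|\le1$. If the unit roundoff $u$ is below a fixed inverse power of $(m+n)\chi$, then for all positive weights, the error relative to the right-hand side is at most $u$ times a fixed power of $(m+n)\chi$. Such bounds go back to Vavasis (1994). To our knowledge, for general matrices and weights, they were available only at the cost of a dense factorization. The result extends to equality constraints, which may be dependent or inconsistent. We also compute the primal step of the regularization method of Orban and Siqueira (2019) at the corresponding sparse cost. The required precision depends on $\chi$ for the constraint Jacobian and on the norm of the inverse of the condensed matrix, but not otherwise on how small the dual regularization parameters are.

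**Keywords:** Weighted least squares, constrained least squares, regularization, sparse factorization, treewidth, rounding error analysis

## 1 Introduction

We consider the weighted least-squares problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ \tfrac12\sum_{i=1}^m\omega_i\,(B_ix-b_i)^2, \tag{1}$$

where $B_i$ is the $i$-th row of a sparse matrix $B\in\mathbb R^{m\times n}$ and $\omega_i>0$. Neither the rank of $B$ nor the ratios of the weights are restricted.

Extreme weights arise by design in optimization. The method of Orban and Siqueira (2019) for constrained nonlinear least squares gives the linearized constraints a weight $1/\delta$. Its local analysis lets $\delta\to0$, while its implementation keeps $\delta$ above the square root of the machine epsilon. In interior methods, such as that of Dehghani et al. (2019), each bound has its own weight. Both methods use an augmented system, because the normal equations can be dense and ill conditioned. We ask whether the sparsity of the augmented system is compatible with an accuracy that does not deteriorate as the weights separate.

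Backward stability, even row by row, does not provide such accuracy. Let $B$ have rows $(1,0)$, $(1,0)$ and $(0,1)$, with weights $(\omega,\omega,1)$ and $b=(1,-1,0)$. The solution is $x=0$. If the first row becomes $(1,u)$, then $x_2=2\omega u/(2+\omega u^2)$, which is about one for $\omega=1/u$. A guarantee based on backward stability alone therefore needs a number of digits that grows like $\log\omega$.

Yet the solution operator is bounded uniformly in the weights. Define

$$\chi:=\max\{\|B_I^+\| : \text{the rows of } B_I \text{ are linearly independent}\}. \tag{2}$$

For $B$ of full column rank, $\chi$ is the supremum over all weights of the norm of the map $b\mapsto x$ (Stewart, 1989; Todd, 1990; Forsgren, 1996). Vavasis (1994) calls an algorithm stable if its error is at most $u\|b\|$ times a function of $B$ alone, where $u$ is the unit roundoff.

We give a sparse algorithm that is stable in this sense. Suppose that $\|B\|\le1$ and that $u$ is below a fixed inverse power of $(m+n)\chi$. The computed $\hat x$ then lies within $\varepsilon\|b\|$ of the solution set, where $\varepsilon=((m+n)\chi)^{O(1)}u$. The fitted values $v=Bx$ satisfy the stronger bound

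$$|\hat v_i-v_i|\le\varepsilon\sum_{j=1}^m\min\{1,\omega_j/\omega_i\}\,|b_j|. \tag{3}$$

Given a tree decomposition of width $\tau$ of the augmented system, the cost is $O((m+n)\tau^2)$, which is the usual bound for a Cholesky factorization of that width. Neither the cost nor the precision depends on the weights or on the number of scales they occupy.

The difficulty is that the known stable methods pivot in an order dictated by the weights, while sparsity dictates another order. We follow the sparse order and sort by weight only within small sets of rows that represent each subtree. All rank decisions are made on unweighted matrices. Every intermediate matrix, and every product along which errors travel, can then be expressed by a fixed number of projectors and echelon bases with entries at most $\chi$. For this reason, errors accumulate additively along the tree.

### Related research

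Vavasis (1994) obtains stability with a scaled nullspace method built on a basis of maximum weight. Hough and Vavasis (1997) obtain it with a complete orthogonal decomposition and a test for dependent rows. Their algorithm is dense, and they leave the exploitation of sparsity open. We take from these works the maximum-weight basis, the explicit detection of dependence, and the scaling in which only ratios of weights at most one appear.

Bobrovnikova and Vavasis (2001) propose an iterative method for weights that fall into layers. It works on a system whose order grows quadratically with the number of layers. Vavasis (1996) treats finite elements with widely varying coefficients. For graph Laplacians, subtraction-free elimination in the style of Grassmann et al. (1985) is accurate in any order, but it relies on the sign pattern.

Powell and Reid (1969) and Cox and Higham (1998) analyze the row-wise backward error of QR factorization with row and column interchanges. Björck and Duff (1980) adapt the method of Peters and Wilkinson (1970) to sparse problems, with pivots that depend on the numerical values. Wright (1998) studies rounding errors in stabilized SQP near a solution. Fürer et al. (2021) diagonalize symmetric matrices by congruence in $O(\tau^2)$ exact operations per row. Pacaud et al. (2024) document the effect of dense rows on condensed interior methods.

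Several of our tools are classical. The quotient spaces of Section 2 are the state spaces of a minimal tree realization of a linear code (Forney, 2003). The way rows leave those spaces is the matroid form of the red and blue rules for spanning trees (Tarjan, 1983). The splitting of rows in Section 3 is matrix stretching (Grcar, 1990; Adlers and Björck, 2000).

### Notation

The norm $\|\cdot\|$ is Euclidean, $X^+$ is the pseudoinverse, and $X_I$ consists of the rows of $X$ indexed by $I$. Hats denote computed quantities. We use the standard model of floating-point arithmetic, without underflow or overflow (Higham, 2002).

Rows are numbered so that $\omega_1\ge\dots\ge\omega_m$, and $\Omega:=\operatorname{diag}(\omega_i)$. The numbering is only a convenience, as the algorithm needs to sort small sets only. For a matrix $X$ whose rows and columns are labeled by rows of $B$, we define the weighted adjoint and the graded norm by

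$$(X^\sharp)_{ji}:=X_{ij}\,\frac{\omega_i}{\omega_j},\qquad \|X\|_\omega:=\max_{i,j}\frac{|X_{ij}|}{\min\{1,\omega_j/\omega_i\}}.$$

We call $X$ lower triangular if $X_{ij}=0$ for $i<j$, and self-adjoint if $X=X^\sharp$. If $k$ is the inner dimension of the product $XY$, the definitions give

$$(XY)^\sharp=Y^\sharp X^\sharp,\qquad\|X^\sharp\|_\omega=\|X\|_\omega,\qquad\big\||X||Y|\big\|_\omega\le k\|X\|_\omega\|Y\|_\omega. \tag{4}$$

They also give

$$\max_{i,j}|X_{ij}|\le\|X\|_\omega,\ \text{ with equality if } X \text{ is lower triangular or self-adjoint.} \tag{5}$$

With $N$ as in Assumption 2 below, $\alpha\lesssim\beta$ means that $\alpha\le(N\chi)^c\beta$ for an absolute constant $c$.

## 2 Weighted least squares on a tree

The graph of the augmented system has a vertex for each row and each column of $B$, and an edge for each nonzero. A tree decomposition is a tree whose nodes carry sets of vertices, called bags. Each edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The width is the largest bag size minus one.

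**Assumption 1** *The matrix $B$ is nonzero and $\|B\|\le1$. In particular, $\chi\ge1$.*

**Assumption 2** *We are given a rooted tree decomposition in which each node has at most two children. The bag of node $t$ has at most $f_t$ vertices, where $f_t\ge1$. The integer $N$ is at least $m+n$ plus the number of nodes.*

Let $\mathcal X\subseteq\mathbb R^E$ be a subspace, where $E$ is a set of rows. We denote by $\operatorname{lead}(\mathcal X)$ the set of positions at which some vector of $\mathcal X$ has its first nonzero entry. This set has $\dim\mathcal X$ elements. The echelon basis $\operatorname{ech}(\mathcal X)$ is the basis matrix of $\mathcal X$ that contains the identity in the rows $\operatorname{lead}(\mathcal X)$. Its columns are labeled by those rows, and it is lower triangular. Finally, $\Pi(\mathcal X)$ is the $\Omega$-orthogonal projector onto $\mathcal X$. The fitted values in (1) are $v=\Pi b$, where $\Pi:=\Pi(\operatorname{Range}(B))$.

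Our first result collects known consequences of (2).

**Lemma 1** *Let Assumption 1 hold. The nonzero singular values of every $B_I$ are at least $1/\chi$. For any sets of rows $E$ and $F$, the subspace $\mathcal X=\{B_Ex: B_Fx=0\}$ satisfies*

$$\|\operatorname{ech}(\mathcal X)\|_\omega\le\chi\quad\text{and}\quad\|\Pi(\mathcal X)\|_\omega\le\chi.$$

**Proof.** If $I_0$ is a maximal independent subset of $I$, then $B_I^TB_I\succeq B_{I_0}^TB_{I_0}$ and the two matrices have the same nullspace. This proves the first claim.

Call $I\subseteq E$ a basis if $v\mapsto v_I$ is a bijection from $\mathcal X$ to $\mathbb R^I$, and let $X^I$ be the matrix of its inverse. Let $F_0$ be a maximal independent subset of $F$. The rows $I\cup F_0$ are independent, and column $j$ of $X^I$ is $B_EB_{I\cup F_0}^+e_j$. Its entries are therefore at most $\chi$ in modulus.

The echelon basis is one of the $X^I$. The projector is a convex combination of the maps $v\mapsto X^Iv_I$ over all bases (Ben-Tal and Teboulle, 1990), and it is self-adjoint. Both bounds follow from (5). □

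The *top node* of a vertex is the node nearest the root whose bag contains it. Let $O_t$ be the set of rows with top node $t$. Let $R_t$ be the union of the $O_s$ over the subtree of $t$, and let $\bar R_t$ be the set of all other rows. Let $\Gamma_t$ be the intersection of the bags of $t$ and its parent, which we take to be empty at the root. We define

$$\mathcal P_t:=\operatorname{Range}(B_{R_t}),\qquad\mathcal Q_t:=\{B_{R_t}x: B_{\bar R_t}x=0\},\qquad S_t:=\operatorname{lead}(\mathcal P_t)\setminus\operatorname{lead}(\mathcal Q_t).$$

Thus $\mathcal P_t$ contains the possible fitted values on $R_t$, and $\mathcal Q_t\subseteq\mathcal P_t$ contains the changes that affect no other row. Only the quotient $\mathcal P_t/\mathcal Q_t$ matters outside the subtree. We represent it by the matrix $U_t$ formed by the columns $S_t$ of $\operatorname{ech}(\mathcal P_t)$.

These objects are large and are never formed. With $c$ ranging over the children of $t$, let

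$$K_t:=O_t\cup\bigcup_cS_c,\qquad\Lambda_t:=\bigcup_c\operatorname{lead}(\mathcal Q_c).$$

The algorithm works with the small subspaces

$$\mathcal P_t^0:=\{B_{K_t}x: B_{\Lambda_t}x=0\},\qquad\mathcal Q_t^0:=\{B_{K_t}x: B_{\Lambda_t\cup\bar R_t}x=0\}. \tag{6}$$

We set $Z_t:=\operatorname{ech}(\mathcal Q_t^0)$, and we let $J_t$ consist of the columns of $\operatorname{ech}(\mathcal P_t^0)$ whose labels are not in $\operatorname{lead}(\mathcal Q_t^0)$.

For any family of matrices $X_t$, we write $\tilde X_t$ for the block-diagonal matrix whose blocks are the $X_c$ and the identity on $O_t$. We also write $\mathcal Q_t^-$ for the direct sum of the $\mathcal Q_c$, padded with zeros on $O_t$.

**Lemma 2** *Let Assumption 2 hold. Then $|S_t|\le|\Gamma_t|$ and $|K_t|\le3f_t$. Moreover,*

$$\mathcal P_t=\mathcal Q_t^-\oplus\tilde U_t\mathcal P_t^0,\qquad\operatorname{lead}(\mathcal P_t)=\Lambda_t\cup\operatorname{lead}(\mathcal P_t^0), \tag{7}$$

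*and (7) also holds with $\mathcal Q_t$ and $\mathcal Q_t^0$ in place of $\mathcal P_t$ and $\mathcal P_t^0$. Consequently, $S_t=\operatorname{lead}(\mathcal P_t^0)\setminus\operatorname{lead}(\mathcal Q_t^0)$ and $U_t=\tilde U_tJ_t$.*

**Proof.** Call a vertex interior if its top node lies in the subtree of $t$. Every neighbor of an interior vertex is interior or belongs to $\Gamma_t$. Given $x$, let $x'$ agree with $x$ on the interior columns and vanish elsewhere. Impose $x_j=0$ for the columns $j\in\Gamma_t$ and $B_ix'=0$ for the rows $i\in\Gamma_t$. Under these $|\Gamma_t|$ linear conditions, $B_{R_t}x=B_{R_t}x'$ and $B_{\bar R_t}x'=0$. Hence $|S_t|=\dim\mathcal P_t/\mathcal Q_t\le|\Gamma_t|$. Each $\Gamma_c$ lies in the bag of $t$, which gives the bound on $|K_t|$.

We have $\mathcal Q_t^-\subseteq\mathcal Q_t\subseteq\mathcal P_t$ and $\operatorname{lead}(\mathcal Q_t^-)=\Lambda_t$. Each vector of $\mathcal P_t$ is therefore uniquely the sum of a vector of $\mathcal Q_t^-$ and a vector $v\in\mathcal P_t$ that vanishes on $\Lambda_t$. Because $v_{R_c}\in\mathcal P_c$, we have $v=\tilde U_tv_{K_t}$. By (6), $v_{K_t}$ ranges over $\mathcal P_t^0$. This proves the first identity in (7).

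The matrix $\tilde U_t$ is lower triangular and contains the identity in the rows $K_t$, so it preserves the position of the first nonzero entry. Thus $\operatorname{lead}(\mathcal P_t)$ contains the disjoint sets $\Lambda_t$ and $\operatorname{lead}(\mathcal P_t^0)$. Counting dimensions gives equality. The same argument applies to $\mathcal Q_t$.

Finally, the columns of $\tilde U_tJ_t$ lie in $\mathcal P_t$, vanish on $\operatorname{lead}(\mathcal Q_t)$, and form the identity on $S_t$. They are therefore the columns of $U_t$. □

### 2.1 Algorithm

Algorithm 2.1 factorizes $\Pi$, and Algorithm 2.2 applies the factors. When $\mathcal Q_t^0=\{0\}$, we take $C_t=0$.

**Algorithm 2.1** Factorization

For each node $t$, children first:

1. Form $K_t$, and compute $S_t$, $J_t$ and $Z_t$ with Algorithm 3.1.
2. Using Householder QR for the inverse, compute
$$C_t=Z_t(Z_t^\sharp\tilde M_tZ_t)^{-1}Z_t^\sharp,\qquad M_t=J_t^\sharp(\tilde M_t-\tilde M_tC_t\tilde M_t)J_t.$$
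3. For $X=C_t$ and $X=\tilde M_t$, overwrite $X_{ij}$ with $(\omega_j/\omega_i)X_{ji}$ for all $i<j$.
4. Compute $T_t=(I-C_t\tilde M_t)J_t$ and, separately, $T_t^\sharp=J_t^\sharp(I-\tilde M_tC_t)$.

**Algorithm 2.2** Solution

1. For each node $t$, children first, form $g_t\in\mathbb R^{K_t}$ from the blocks $T_c^\sharp g_c$ and $b_{O_t}$.
2. For each node $t$, parents first, compute $z_t=C_tg_t+T_t(z_{t'})_{S_t}$, where $t'$ is the parent of $t$. The second term is absent at the root. Set $v_{O_t}=(z_t)_{O_t}$.
3. Solve the unweighted system $Bx=v$ as described in Section 3.

Step 3 of Algorithm 2.1 has no effect in exact arithmetic. Because $J_t$ and $Z_t$ are lower triangular, the weights enter only through their order and through ratios that are at most one.

For $s$ in the subtree of $t$, let $T_{st}:\mathbb R^{K_t}\to\mathbb R^{K_s}$ be the product of the transfer matrices along the path from $t$ to $s$. That is, $T_{tt}:=I$ and $T_{st}:=T_s(T_{s't})_{S_s}$, where $s'$ is the parent of $s$. The main point of the next theorem is that its bound on $T_{st}$ does not grow with the length of the path.

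**Theorem 1** *Let Assumptions 1 and 2 hold. In exact arithmetic, with exact $J_t$ and $Z_t$, Algorithms 2.1 and 2.2 are well defined and give $v=\Pi b$. The matrices $J_t$, $Z_t$, $\tilde M_t$, $C_t$, $(Z_t^\sharp\tilde M_tZ_t)^{-1}$, $T_t$ and $T_{st}$ all have graded norm $\lesssim1$.*

**Proof.** Let $\Pi_t:=\Pi(\mathcal Q_t)$ and $\Pi_t^-:=\Pi(\mathcal Q_t^-)$. Define $Y_t$ and $V_t$ by

$$Y_t:=(I-\Pi_t)U_t,\qquad V_tv:=\big(v-\operatorname{ech}(\mathcal Q_t)\,v_{\operatorname{lead}(\mathcal Q_t)}\big)_{S_t}.$$

The matrix $V_t$ annihilates $\mathcal Q_t$ and satisfies $V_tU_t=I$. Hence $V_tY_t=I$. The projector $\Pi_t^-$ is block diagonal, with blocks $\Pi_c$ and zero. By Lemma 1 and (4), the matrices $\Pi_t$, $\Pi_t^-$, $U_t$, $V_t$, $Y_t$, $J_t$ and $Z_t$ have graded norm $\lesssim1$.

We show by induction that $M_t=Y_t^\sharp Y_t$. The induction hypothesis gives $\tilde M_t=\tilde Y_t^\sharp\tilde Y_t$, where $\tilde Y_t=(I-\Pi_t^-)\tilde U_t$. By Lemma 2, the columns of $\tilde Y_tZ_t$ form a basis of the $\Omega$-orthogonal complement of $\mathcal Q_t^-$ in $\mathcal Q_t$. The inverse in step 2 therefore exists, and

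$$\tilde Y_tC_t\tilde Y_t^\sharp=\Pi_t-\Pi_t^-. \tag{8}$$

It follows that

$$\tilde Y_tT_t=(I-\Pi_t+\Pi_t^-)(I-\Pi_t^-)U_t=Y_t. \tag{9}$$

Since $C_t\tilde M_tC_t=C_t$, we obtain $M_t=T_t^\sharp\tilde M_tT_t=Y_t^\sharp Y_t$. This completes the induction.

Repeated use of (9) gives $(\tilde Y_t)_{R_s}=\tilde Y_sT_{st}$. Together with (8), (9) and $\tilde V_t\tilde Y_t=I$, this yields

$$C_t=\tilde V_t(\Pi_t-\Pi_t^-)\tilde V_t^\sharp,\qquad T_t=\tilde V_tY_t,\qquad T_{st}=\tilde V_s(\tilde Y_t)_{R_s}.$$

Each expression has at most three factors, so the bounds follow from (4). The inverse of $Z_t^\sharp\tilde M_tZ_t$ is the principal submatrix of $C_t$ indexed by $\operatorname{lead}(\mathcal Q_t^0)$.

At the root, $\Pi_t=\Pi$. Summing (8) over all nodes, with zero padding, gives $\Pi=\sum_t\tilde Y_tC_t\tilde Y_t^\sharp$. By (9), Algorithm 2.2 computes $g_t=\tilde Y_t^\sharp b_{R_t}$ and $z_s=\sum_tT_{st}C_tg_t$, where $t$ ranges over $s$ and its ancestors. Only these nodes contribute to $(\Pi b)_{O_s}$, and $\tilde Y_s$ is the identity on $O_s$. Hence $(z_s)_{O_s}=(\Pi b)_{O_s}$. □

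## 3 Accuracy of the echelon bases

We now compute the subspaces (6). Eliminating interior columns of $B$ would require rank decisions on submatrices whose singular values are not controlled by $\chi$. We use instead two quadratic forms that involve only complete rows.

Let $k_i$ and $k_j'$ be the numbers of bags containing row $i$ and column $j$. On $\mathbb R^{K_t}$, define

$$q_t(z):=\min_x\sum_{i\in K_t\cup\Lambda_t\cup\bar R_t}\frac{(B_ix-z_i)^2}{k_i},\qquad p_t(y):=\min_{y'}\sum_{j=1}^n\frac{(B_{K_t}^Ty+B_{\Lambda_t}^Ty')_j^2}{k'_j},$$

where $z_i=0$ for $i\notin K_t$. We identify each form with its symmetric matrix.

**Lemma 3** *Let Assumptions 1 and 2 hold. Then $\operatorname{Null}(q_t)=\mathcal Q_t^0$ and $\operatorname{Range}(p_t)=\mathcal P_t^0$. Every nonsingular principal submatrix of $p_t$ or $q_t$ has smallest eigenvalue at least $1/(4N\chi^2)$.*

**Proof.** The first identity is (6). Moreover, $p_t(y)=0$ if and only if $B_{K_t}^Ty\in\operatorname{Range}(B_{\Lambda_t}^T)$, which means that $y\perp\mathcal P_t^0$.

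The rows $\Lambda_t$ are independent because $\Lambda_t\subseteq\operatorname{lead}(\mathcal P_t)$. If $(p_t)_{II}$ is nonsingular, the rows $I\cup\Lambda_t$ are therefore independent. Hence $p_t(y)\ge\|y\|^2/(N\chi^2)$ for $y$ supported on $I$.

Suppose that $(q_t)_{II}$ is nonsingular and that $z$ is supported on $I$. Let $F:=(K_t\setminus I)\cup\Lambda_t\cup\bar R_t$, let $x$ attain $q_t(z)$, and set

$$d^2:=\|B_Ix-z_I\|^2+\|B_Fx\|^2\le Nq_t(z).$$

By Lemma 1, $x=x'+x''$ with $\|x'\|\le\chi d$ and $B_Fx''=0$. The vector $B_{K_t}x''$ lies in $\operatorname{Null}(q_t)$ and is supported on $I$, so it vanishes. Thus $\|z\|\le d+\|B_Ix'\|\le2\chi d$. □

To evaluate these forms without fill from dense rows, we assign each nonzero $B_{ij}$ to one node whose bag contains row $i$ and column $j$. For each row $i$ in the bag of $t$, we introduce a variable $s_{it}$ and the residual

$$r_{it}:=\sum_{j:\,(i,j)\text{ assigned to }t}B_{ij}x_j+\sum_cs_{ic}-s_{it}, \tag{10}$$

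where $c$ ranges over the children whose bags contain $i$. At the top node of $i$, we identify $s_{it}$ with $z_i$.

Then $\sum_tr_{it}=B_ix-z_i$. By choosing the other $s_{it}$, the residuals can be given any values with this sum. The minimum of $\sum_tr_{it}^2$ is therefore $(B_ix-z_i)^2/k_i$. Summing (10) over subtrees also gives

$$\|s\|\le N^{O(1)}(\|x\|+\|r\|). \tag{11}$$

Let $\phi_t:=\sum_ir_{it}^2$, regarded as a form in the $x_j$ of the bag and the variables $s$ that occur in it. Let $\psi_t$ be the same construction for $B^T$, with $y$ in place of $x$ and with the variables $s$ at top nodes fixed to zero. Each of these forms has $O(f_t)$ variables.

We obtain $q_t$ from the sum of all the $\phi$ terms, and $p_t$ from the sum of all the $\psi$ terms, by following Table 1 and minimizing out all other variables.

Table 1: Treatment at node $t$ of the variables labeled by rows.

| Row $i$ belongs to | $z_i$ in $q_t$ | $y_i$ in $p_t$ |
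|---|---|---|
| $K_t$ | kept | kept |
| $\Lambda_t$ | set to zero | minimized out |
| $R_t\setminus(K_t\cup\Lambda_t)$ | minimized out | set to zero |
| $\bar R_t$ | set to zero | set to zero |

By Lemma 2, a row in the second or third class remains in that class at every ancestor. Minimizing out a variable is a Cholesky step, and setting it to zero deletes a row and a column. To prevent breakdown, we add to each $\phi_t$ and $\psi_t$ the sum of the squares of its variables multiplied by

$$\eta:=N^{c_0}u,$$

where $c_0$ is a sufficiently large absolute constant.

A variable is *shared* at $t$ if it occurs both in a term of the subtree of $t$ and in a term outside it. In each of the two sums, there are at most $|\Gamma_t|$ such variables. The *outer form* at $t$ is the sum of the terms outside the subtree, with all unshared variables removed. Those labeled by rows are set to zero, and the others are minimized out.

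The outer forms do not depend on the weights, and we compute them beforehand in two passes. An upward pass reduces the sum over each subtree to its shared variables, with the unshared variables labeled by rows set to zero. A downward pass obtains the outer form of a child from the outer form of its parent, the term of its parent and the upward form of its sibling.

**Algorithm 3.1** Echelon bases at node $t$

1. Add $\phi_t$ and $\psi_t$ to the respective forms received from the children. Minimize out the variables that are neither shared at $t$ nor labeled by $K_t$.
2. Add the outer forms to copies of the results. Remove the shared variables as prescribed above to obtain $\hat q_t$ and $\hat p_t$.
3. Apply Cholesky elimination to $\hat p_t$ in increasing order of index, skipping pivots that are at most $\sqrt u$. Return the accepted set $I$ as $\operatorname{lead}(\mathcal P_t^0)$, and $(\hat p_t)_{K_tI}(\hat p_t)_{II}^{-1}$ as the echelon basis.
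4. Do the same with $\hat q_t$ in decreasing order. If $I$ is accepted and $I'$ is skipped, return $I'$ as $\operatorname{lead}(\mathcal Q_t^0)$. The echelon basis has the identity in the rows $I'$ and $-(\hat q_t)_{II}^{-1}(\hat q_t)_{II'}$ in the rows $I$.
5. In both bases, set the entries $(i,j)$ with $i<j$ to zero. Extract $S_t$, $J_t$ and $Z_t$.
6. Remove the variables labeled by $K_t\setminus S_t$ from the forms of step 1. Use the second line of Table 1 for $\operatorname{lead}(\mathcal Q_t^0)$ and the third line for the others. Pass the results to the parent.

In step 3 of Algorithm 2.2, we minimize the regularized sum of the $\phi_t$ with $z=\hat v$ fixed. The upward pass has already produced the required Cholesky factor.

Our only requirement on the precision is the following. The algorithm does not need to know $\chi$.

**Assumption 3** *The unit roundoff satisfies $u\le(N\chi)^{-c_1}$, where $c_1$ is a sufficiently large absolute constant.*

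**Theorem 2** *Let Assumptions 1 to 3 hold. At every node, Algorithm 3.1 finds $\operatorname{lead}(\mathcal P_t^0)$ and $\operatorname{lead}(\mathcal Q_t^0)$ exactly, and*

$$\|\hat J_t-J_t\|_\omega+\|\hat Z_t-Z_t\|_\omega\lesssim u.$$

*Including the outer forms, it requires $O(\sum_tf_t^3)$ operations and $O(\sum_tf_t^2)$ storage.*

**Proof.** We use the standard analysis of Cholesky elimination (Higham, 2002, Section 10.1). For a positive definite matrix $X$ of order $k$, there is a bound $\epsilon=k^{O(1)}u\|X\|$ with the following property. If $\lambda_{\min}(X)>\epsilon$, elimination does not break down, and computed Schur complements and solutions are exact for matrices within $\epsilon$ of $X$. For Schur complements, the perturbation is symmetric. The analysis allows any order of summation. When entries are assembled from several terms, the moduli of those terms enter the bound.

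Suppose that the index sets are correct at all proper descendants of $t$. Let $X\succeq0$ be the matrix of the unregularized sum of the $\phi$ terms, restricted to the variables not set to zero at $t$. A deleted variable is never a pivot, so it has no influence on the remaining entries.

The operations that produce $\hat q_t$, including those in the outer form, thus constitute a single partial Cholesky factorization of $X+\eta\Theta$. Here $\Theta$ is diagonal and $I\preceq\Theta\preceq NI$. The order of this matrix and the terms of its entries are bounded by $N^{O(1)}$. For $c_0$ large enough, $\hat q_t$ is therefore the exact Schur complement of $X+E$, where

$$\tfrac12\eta I\preceq E\preceq2N\eta I. \tag{12}$$

By Lemma 1, the minimum defining $q_t(z)$ is attained at some $x$ with $\|x\|\le\sqrt N\chi\|z\|$. By (11), the corresponding minimizer $\xi$ of the split form, including its kept components, satisfies $\|\xi\|\lesssim\|z\|$. Hence

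$$q_t(z)\le\hat q_t(z)\le q_t(z)+2N\eta\|\xi\|^2,$$

and $\|\hat q_t-q_t\|\lesssim u$. The same argument applies to $p_t$, whose minimizer satisfies $\|y'\|\le\sqrt N\chi\|y\|$. These bounds use only the correctness of the earlier index sets, so they do not deteriorate during the induction.

Steps 3 and 4 continue the same Cholesky factorizations. Suppose that the decisions made so far agree with exact elimination on $p_t$ or $q_t$, in which zero pivots are skipped. By Lemma 3, the accepted principal submatrix has an inverse of norm $\lesssim1$. The next computed pivot therefore has error $\lesssim u$. Its exact value is either zero or at least $1/(4N\chi^2)$. Under Assumption 3, the threshold $\sqrt u$ separates the two cases.

Exact elimination accepts $i$ in step 3 if and only if row $i$ of $p_t$ is independent of the preceding rows. This means that $i\in\operatorname{lead}(\operatorname{Range}(p_t))$. It skips $i$ in step 4 if and only if column $i$ of $q_t$ depends on the later columns. This means that $i\in\operatorname{lead}(\operatorname{Null}(q_t))$. The index sets are thus correct.

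With exact data, the formulas in steps 3 and 4 give the echelon bases. By Lemma 3, they are evaluated with errors $\lesssim u$. After step 5, the errors are lower triangular, and (5) gives the graded bound.

Finally, each pass performs a fixed number of dense matrix operations of order $O(f_t)$ at node $t$. □

## 4 Accuracy of the solution

We can now state our main result.

**Theorem 3** *Let Assumptions 1 to 3 hold. For all positive weights and all $b$, Algorithms 2.1 and 2.2 compute $\hat v$ and $\hat x$ such that*

1. *$\hat v=(\Pi+\Delta)b$ with $\|\Delta\|_\omega\lesssim u$, so that (3) holds with $\varepsilon=(N\chi)^{O(1)}u$;*
2. *$\|\hat x-x\|\lesssim u\|b\|$ for a solution $x$ of (1) that satisfies $\|x\|\lesssim\|b\|$.*

*The factorization requires $O(\sum_tf_t^3)$ operations and $O(\sum_tf_t^2)$ storage. Each right-hand side requires $O(\sum_tf_t^2)$ operations.*

**Proof.** The counts follow from Lemma 2 and Theorem 2. We bound the errors in four stages.

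*The recursion.* Regard step 2 of Algorithm 2.1 as a function of an arbitrary square matrix in place of $\tilde M_t$. At the exact data, the derivative of $C_t$ in a direction $E$ is $-C_tEC_t$. The derivative of $M_t$ is therefore

$$J_t^\sharp(I-\tilde M_tC_t)\,E\,(I-C_t\tilde M_t)J_t=T_t^\sharp ET_t.$$

The step consists of a fixed number of products and one inversion. By Theorem 1, the factors and the inverse have norm $\lesssim1$. By Theorem 2 and (4), the data $J_t$, $Z_t$, $J_t^\sharp$ and $Z_t^\sharp$ have errors $\lesssim u$.

Let $E_t$ be the error in $\tilde M_t$ before step 3. There is thus a number $\mu\lesssim1$, independent of $t$, with the following property. If $\|E_t\|\le1/\mu$, the error in $C_t$ is at most $\mu(u+\|E_t\|)$, and

$$\hat M_t-M_t=T_t^\sharp E_tT_t+\Delta_t,\qquad\|\Delta_t\|\le\mu(u+\|E_t\|^2). \tag{13}$$

We enlarge $\mu$ so that it also bounds every $\|T_{st}\|$ and $\|T_{st}^\sharp\|$.

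We claim that $\|E_t\|\le e:=2N\mu^3u$ at every node. By Assumption 3, $e\le1/\mu$ and $e^2\le u$. At a leaf, $E_t=0$. Suppose that the claim holds at the proper descendants of $t$. Let $\Delta'_s$ be block diagonal, with the blocks $\Delta_c$ of the children of $s$ and zero on $O_s$. Unrolling (13) gives

$$E_t=\sum_{s\text{ in the subtree of }t}T_{st}^\sharp\,\Delta'_s\,T_{st}.$$

Each $\|\Delta'_s\|$ is at most $2\mu u$, which proves the claim. All the $\tilde M_t$ and $C_t$ therefore have errors $\lesssim u$.

*The factors.* The exact $\tilde M_t$ and $C_t$ are self-adjoint. After step 3, the error in an entry $(i,j)$ with $i<j$ is consequently $\lesssim u\,\omega_j/\omega_i$. Both matrices then have errors $\lesssim u$ in the graded norm. The rounding error in a product $XY$ is bounded entrywise by $N^{O(1)}u|X||Y|$. By (4), the computed $T_t$ and $T_t^\sharp$ also have graded errors $\lesssim u$.

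*The fitted values.* Stack the vectors $g_t$ and $z_t$, and give each component the weight of the row that labels it. Let $\mathbf T$ have the block $T_{ct}$ in position $(c,t)$ for each child $c$ of each node $t$. Let $\mathbf C$ be block diagonal with blocks $C_t$, and let $\mathbf O$ insert each $b_{O_t}$ into block $t$. Algorithm 2.2 evaluates

$$\Pi b=\mathbf O^T(I-\mathbf T)^{-1}\,\mathbf C\,(I-\mathbf T^\sharp)^{-1}\mathbf Ob. \tag{14}$$

The nonzero blocks of $(I-\mathbf T)^{-1}$ are the $T_{st}$. Both inverses in (14) thus have graded norm $\lesssim1$, and their order is at most $N^2$.

Rounding errors in the inner products of Algorithm 2.2 amount to relative perturbations of size $N^{O(1)}u$ in the entries of the computed factors. Hence $\hat v$ is given exactly by (14) after $\mathbf T$, $\mathbf C$ and $\mathbf T^\sharp$ are perturbed by matrices of graded norm $\lesssim u$. A Neumann series and (4) give the first assertion.

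*The solution.* Let $\xi$ collect $x$ and the variables $s$ other than $z$. Let $X$ be the matrix of the unregularized sum of the $\phi_t$ with $z=0$. We first check that the nonzero eigenvalues of $X$ have reciprocals $\lesssim1$.

If $\xi^TX\xi=d^2$, then $\|Bx\|\le\sqrt Nd$. Thus $x$ lies within $\sqrt N\chi d$ of some $x''\in\operatorname{Null}(B)$. Complete $x''$ with the partial sums that make (10) vanish. The result lies in $\operatorname{Null}(X)$, and by (11) its distance from $\xi$ is $\lesssim d$, as required.

Let $\xi^*$ consist of $B^+v$ and its partial sums, so that $\|\xi^*\|\lesssim\|b\|$. For $z=v$, the right-hand side of the normal equations is $X\xi^*$. As in (12), the computed solution satisfies

$$(X+E)\hat\xi=X\xi^*+h,\qquad\|h\|\lesssim u\|b\|,$$

where $\|E\|\le2N\eta$ and the symmetric part of $E$ is at least $\frac12\eta I$. It follows that

$$\|\hat\xi-\xi^*\|\le2\eta^{-1}\|h-E\xi^*\|\lesssim\|b\|.$$

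Therefore $\|X(\hat\xi-\xi^*)\|=\|h-E\hat\xi\|\lesssim u\|b\|$, and the distance from $\hat\xi$ to $\xi^*+\operatorname{Null}(X)$ is $\lesssim u\|b\|$. The $x$ component of every point of that set solves $Bx=v$. This proves the second assertion. □

The first assertion implies that $\|\Omega^\alpha(\hat v-v)\|\lesssim u\|\Omega^\alpha b\|$ for all $\alpha\in[0,1]$. The case $\alpha=\frac12$ is accuracy in the norm of the objective. The case $\alpha=1$ covers the dual problem, because $\Omega\Pi\Omega^{-1}y_0$ minimizes $y^T\Omega^{-1}y$ subject to $B^Ty=B^Ty_0$.

Infinite ratios of weights are also allowed. Give each row an integer priority $\pi_i$. The layered least-squares problem (Vavasis and Ye, 1996) minimizes the weighted residual of the highest priority, then that of the next priority among the minimizers, and so on. Two priorities give equality-constrained least squares, with constraints that may be dependent or inconsistent.

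**Corollary 1** *Let Assumptions 1 to 3 hold. Order the rows by decreasing priority and then by decreasing weight. In Algorithm 2.1, replace $\omega_i/\omega_j$ by zero whenever $\pi_i<\pi_j$. Then $\|\hat v-v\|\lesssim u\|b\|$ and $\|\hat x-x\|\lesssim u\|b\|$, where $x$ is a solution of the layered problem and $v=Bx$. The cost is that of Theorem 3, for any number of priorities.*

**Proof.** The layered fit $v$ is the limit, as $\lambda\to\infty$, of the fits $v_\lambda$ with weights $\omega_i\lambda^{\pi_i}$. For large $\lambda$, these weights have the stated order, and the ratios that we replace by zero are below $u$.

By (4) and (5), the bounds of Theorem 1 hold in the largest-entry norm, both for the matrices and for their adjoints. Repeat the first three stages of the preceding proof in that norm. An absolute error $u$ in a ratio is then one more local error $\lesssim u$. We obtain $\|\hat v-v_\lambda\|\lesssim u\|b\|$, where $\hat v$ does not depend on $\lambda$. Let $\lambda\to\infty$ and apply the fourth stage. □

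## 5 Cost and application to regularized Newton steps

### 5.1 Cost

**Proposition 1** *A tree decomposition of width $\tau\ge1$ can be converted into one that satisfies Assumption 2 with $N=O(m+n)$, $\sum_tf_t^3=O((m+n)\tau^2)$ and $\sum_tf_t^2=O((m+n)\tau)$.*

**Proof.** Without increasing the width, we may assume that the tree is binary and that each node is the top node of at most one vertex (Kloks, 1994). Working upward, cut off a piece as soon as it contains the top nodes of at least $\tau$ vertices. There are at most $(m+n)/\tau+1$ pieces, and each contains the top nodes of fewer than $2\tau$ vertices.

Every other vertex that occurs in a piece belongs to the bag of its root. Merging each piece therefore gives a bag of size at most $3\tau$. Replacing nodes with many children by binary trees of copies at most doubles the number of nodes. □

Theorem 3 gives more when only a few bags are large. For a fixed local stencil on a square grid, nested dissection (George, 1973) yields $O(n^{3/2})$ operations and $O(n\log n)$ storage. On a cubic grid, it yields $O(n^2)$ operations.

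In every case, $O(\log(N\chi/\epsilon))$ bits of significand suffice for an error $\epsilon\|b\|$, where $0<\epsilon<1$. Some dependence on $\chi$ is unavoidable. When $B$ has full column rank, there are weights for which a perturbation of $b$ is amplified by a factor arbitrarily close to $\chi$.

As an example, let $B$ be totally unimodular apart from $k$ integer rows, which may be dense, with entries at most $\beta\ge1$ in modulus. Expansion along these rows bounds every minor by $(n\beta)^k$, and nonzero minors have modulus at least one. After scaling, $N\chi\le(N\beta)^{O(k+1)}$. For fixed $k$, a logarithmic number of bits therefore suffices for all weights.

### 5.2 Regularized Newton steps

Let $A\in\mathbb R^{p\times n}$ and $B\in\mathbb R^{m\times n}$ be the Jacobians of a residual and of equality constraints. Let $H$ be a symmetric, possibly indefinite, matrix that includes any primal regularization. The step of Orban and Siqueira (2019) solves

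$$\begin{bmatrix}H&A^T&B^T\\A&-I&\\B&&-D\end{bmatrix}\begin{bmatrix}\Delta x\\\Delta r\\-\Delta y\end{bmatrix}=\begin{bmatrix}h_1\\h_2\\h_3\end{bmatrix}=:h \tag{15}$$

with $D=\delta I$. We allow one parameter per constraint, so that $D=\operatorname{diag}(\delta_i)$. The condensed matrix is

$$W:=H+A^TA+B^TD^{-1}B.$$

Their global convergence analysis assumes that $W$ is uniformly positive definite. We need only a bound on its inverse. In the next result, $\chi$ refers to $B$ alone, and $h_3$ need not lie in the range of $B$.

**Theorem 4** *Let Assumption 1 hold, and suppose that $\|H\|\le1$, $\|A\|\le1$, $0<\delta_i\le1$ and $\|W^{-1}\|\le\kappa$, where $\kappa\ge1$. Let Assumption 2 hold for the graph of the matrix in (15), with $N$ increased by $p$. There are absolute constants $c_2$ and $c_3$ such that, if $u\le(N\chi\kappa)^{-c_2}$, then $\Delta x$ can be computed in $O(\sum_tf_t^3)$ operations with error at most $(N\chi\kappa)^{c_3}u\|h\|$.*

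**Proof.** In this proof, $\lesssim$ also hides powers of $\kappa$. We first remove the inconsistent part of $h_3$, and then show that the remaining system tolerates a small shift of $D$.

Apply Theorem 3 with weights $1/\delta_i$ and $b=h_3$. It approximates, with error $\lesssim u\|h\|$, a vector $x_0$ such that $\|x_0\|\lesssim\|h\|$ and $B^TD^{-1}Bx_0=B^TD^{-1}h_3$. Consequently, $\Delta x-x_0$ is the first block of the solution of (15) with right-hand side

$$h':=(h_1-Hx_0,\ h_2-Ax_0,\ 0).$$

Errors $\lesssim u\|h\|$ in the first two blocks of $h'$ change that block by $\lesssim u\|h\|$.

For $\eta\ge0$, let $\mathbf K_\eta$ be the matrix of (15) with $D+\eta I$ in place of $D$. Define

$$\Omega_\eta:=(D+\eta I)^{-1},\quad G_\eta:=I+B^T\Omega_\eta B,\quad L:=I-H-A^TA,\quad W_\eta:=G_\eta-L.$$

For any $a$, the vector $y=\Omega_\eta BG_\eta^{-1}a$ satisfies $\|B^Ty\|=\|a-G_\eta^{-1}a\|\le\|a\|$. It also satisfies $y=\Pi^T(B^T)^+B^Ty$, where $\Pi$ corresponds to the weights $\Omega_\eta$. Lemma 1 therefore gives

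$$\|\Omega_\eta BG_\eta^{-1}\|\lesssim1\quad\text{for all }\eta\ge0.$$

The derivative of $G_\eta^{-1}$ with respect to $\eta$ is $G_\eta^{-1}B^T\Omega_\eta^2BG_\eta^{-1}$. Hence $\|G_\eta^{-1}-G_0^{-1}\|\lesssim\eta$.

Now take $\eta=N^{c_0}u$, with $c_0$ a sufficiently large absolute constant. We have

$$W_\eta^{-1}=(I-G_\eta^{-1}L)^{-1}G_\eta^{-1},\qquad(I-G_0^{-1}L)^{-1}=I+W^{-1}L.$$

A Neumann series shows that $W_\eta$ is nonsingular, that $\|W_\eta^{-1}-W^{-1}\|\lesssim u$, and that $\|W_\eta^{-1}B^T\Omega_\eta\|\lesssim1$. By block elimination, all blocks of $\mathbf K_\eta^{-1}$ have norm $\lesssim1$, except possibly the $(3,3)$ block. That block equals

$$-(D+\eta I+BB^T)^{-1}+(\Omega_\eta BG_\eta^{-1})\,L\,(W_\eta^{-1}B^T\Omega_\eta).$$

Thus $\|\mathbf K_\eta^{-1}\|\le2/\eta$. Because the last block of $h'$ vanishes, $w:=\mathbf K_\eta^{-1}h'$ has norm $\lesssim\|h\|$. Its first block differs from $\Delta x-x_0$ by $\lesssim u\|h\|$.

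It remains to compute $w$. Split the rows of $\mathbf K_\eta$ as in (10), with $z=h'$. The equations $r_{it}=0$ form a square system whose inverse has norm at most $N^{O(1)}/\eta$, by (11). We solve it by Householder QR along the tree, eliminating the unshared variables first at each node. Only a triangular block in the shared variables is passed upward, so the cost is $O(\sum_tf_t^3)$.

The normwise backward error of this solve is $N^{O(1)}u$ (Higham, 2002, Chapter 19). For $c_0$ large enough, there is therefore no breakdown. Summing the split residuals and using (11), we obtain

$$\|\mathbf K_\eta\hat w-h'\|\le N^{O(1)}u\,(\|\hat w\|+\|h'\|)\le\tfrac14\eta\,(\|\hat w\|+\|h'\|).$$

The bound on $\mathbf K_\eta^{-1}$ gives $\|\hat w\|\le2\|w\|+\|h'\|\lesssim\|h\|$. The residual is thus $\lesssim u\|h\|$. The first block row of $\mathbf K_\eta^{-1}$ has norm $\lesssim1$, so the first block of $\hat w$ has error $\lesssim u\|h\|$. Adding $\hat x_0$ completes the proof. □

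## 6 Discussion and future work

We showed that accuracy independent of the weights, in the sense of Vavasis, can be attained within the treewidth and nested dissection bounds of sparse Cholesky factorization. The relevant graph is that of the augmented system, so a dense row increases the width by at most one. Under the hypotheses of Theorem 4, an accurate primal step requires no lower bound on the dual regularization.

Our results are worst-case bounds, and we report no numerical experiments. We have not optimized the exponents of $N\chi$, and the use of Gram matrices in Section 3 inflates them. Orthogonal transformations would be the natural choice in an implementation. Theorem 4 concerns the primal step only, and makes no claim about the multipliers or the inertia.

The main restriction is the dependence on $\chi$, which our bounds share with those of the dense stable methods. It is polynomial for the classes described in Section 5.1, and it equals $\|B^+\|$ when the rows are independent. For general real data, however, it can be exponentially large, and we prove nothing when Assumption 3 fails. It would be valuable to replace $\chi$ by a condition number for the given weights while keeping the same cost. A second question is whether the factors can be updated efficiently along the iterations of an interior method, since the matrices $J_t$ and $Z_t$ depend on the weights only through their order.
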